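\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{A short cavity proof of the mean field limit\\ of a linear random neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network of linear Hopfield neurons with bounded, centered, \textit{i.i.d.} synaptic weights and a bounded \textit{i.i.d.} initial condition independent of the weights. Faugeras, Soret and Tanr\'e showed by the method of moments that each neuron converges in law to an uncoupled neuron plus an independent Gaussian process, whose covariance involves a modified Bessel function. We give a short and self-contained proof of this theorem which uses no combinatorics. It rests on one application of the variation of constants formula. The same argument covers the dynamics with and without Brownian noise, gives convergence on path space, and proves propagation of chaos. With a classical bound on the norm of a random matrix, it extends to weights and initial conditions with finite moments of all orders. All laws are averaged over the weights.
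\end{abstract}

\noindent
{\em AMS Subject Classification (2020)}: 60F17, 60H10, 60K35, 82C44, 92B20

\section{Introduction}\label{sec:intro}
We are interested in the behavior of one neuron in a large network of Hopfield neurons \cite{hopfield} whose interactions are linear, random and asymmetric. The mean field equations of such networks were derived by physicists, for linear interactions in \cite{CS} and for sigmoidal ones in \cite{SCS}. They say that a neuron receives a Gaussian input whose covariance is proportional to the autocorrelation of the neuron itself. On the mathematical side, Geman and Hwang \cite{GH} obtained a Gaussian limit for a noiseless linear system with random coefficients as early as 1982, and Ben Arous and Guionnet \cite{BAG} treated confined noisy spins with Gaussian weights by large deviations. The theorem that concerns us is due to Faugeras, Soret and Tanr\'e \cite{FST}. For bounded centered \textit{i.i.d.} weights and bounded \textit{i.i.d.} initial potentials, with or without noise, it describes the limit explicitly in terms of the Bessel function $I_0$. Their proof expands the exponential of the weight matrix. It obtains a joint central limit theorem for the terms of the series by classifying the graphs that appear in their moments, and then exchanges two limits. The argument is adapted afterwards to the noise and to several neurons.

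Later work on non-Gaussian weights has mostly proceeded by comparison with Gaussian ones. Dembo and Gheissari \cite{DG} compare moments through a combinatorial analysis of a stochastic Taylor expansion, for a class of linear systems that contains ours. Dembo, Lubetzky and Zeitouni \cite{DLZ}, Arnese and Hu \cite{AH} and Touboul \cite{touboul} treat nonlinear models, with confined spins or bounded firing rates; see also \cite{FT}. They rely on changes of measure, which require noise, and on a separate analysis of the Gaussian case.

We follow instead the cavity method \cite{MPV}, which compares the network with one from which a few neurons have been disconnected. The idea is classical, and \cite{BP} presents it for linear dynamics from the point of view of physics. Rigorous versions for iterative algorithms in discrete time are developed in \cite{BHX,han,DGPZ}. Closest to our setting, Touboul \cite{touboul} removes one neuron in order to control its input. We also borrow from the theory of spin glasses \cite{talagrand} the device of proving that an overlap concentrates by symmetry between sites and a cavity computation.

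Our contribution is to show that for the model of \cite{FST} these ideas give a complete proof in three short steps.
\begin{enumerate}
\item We delete the rows of the weight matrix that feed $p$ given neurons. One exact identity shows that the effect of the network on each of them is, up to $\cO(N^{-1/2})$, a sum of conditionally independent terms.
\item With $p=2$, the conditional covariance of this sum is seen to satisfy a linear integral equation, up to a small error. The solution of the equation is the Bessel covariance.
\item The usual characteristic function proof of the central limit theorem concludes.
\end{enumerate}
We do not expand the matrix exponential, compute any moment of order higher than two, discretize time, or compare with Gaussian weights. The tools are the inequalities of Hoeffding and Gronwall and the tightness criterion of Kolmogorov. The two convergence theorems and the two propagation of chaos theorems of \cite{FST} are obtained together, under the same hypotheses, in the topology of locally uniform convergence of paths.

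\subsection*{Plan of the paper}
Section~\ref{sec:model} sets out the model and the hypotheses. Section~\ref{sec:bounded} contains the main result (Theorem~\ref{thm:main}) and its whole proof. Section~\ref{sec:unbounded} is a complement, in which boundedness is replaced by the existence of all moments (Theorem~\ref{thm:moments}).

\section{Network model}\label{sec:model}
Let $\lambda$ and $\gamma$ be real constants; the value $\gamma=0$ is allowed throughout. The vector $V^{(N)}=(V^{1,(N)},\dots,V^{N,(N)})$ of the membrane potentials solves
\begin{equation}\label{eq:model}
V^{k,(N)}(t)=V_0^k-\lambda\int_0^tV^{k,(N)}(u)\,\rd u+\frac1{\sqrt N}\sum_{j=1}^NJ_{k,j}\int_0^tV^{j,(N)}(u)\,\rd u+\gamma B^k(t).
\end{equation}
The initial potentials $V_0^k$, the weights $J_{k,j}$ and the standard Brownian motions $B^k$ are all independent. The hypotheses are those of \cite{FST}.
\begin{description}
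\item[(H1)] The $V_0^k$ have a common law $\nu_0$ with compact support. We set $\phi_0=\E[(V_0^1)^2]$.
\item[(H2)] The $J_{k,j}$ have a common law, which is centered, has variance $\sigma^2$, and is supported in $[-b,b]$ for some $b>0$.
\end{description}

We write $x\cdot y$, $|x|$ and $(e_i)$ for the scalar product, the Euclidean norm and the standard basis of $\R^N$, and $\|\cdot\|$ for the operator norm. Let $M=(J_{k,j}/\sqrt N)_{k,j\le N}$ and let $m_k$ be its $k$-th row. Omitting $N$ from the notation, we put
\begin{gather*}
X(t)=e^{\lambda t}V^{(N)}(t),\qquad S(t)=\int_0^tX(u)\,\rd u,\qquad Y(t)=MS(t),\\
\xi_k(t)=V_0^k+\gamma\int_0^te^{\lambda u}\,\rd B^k(u).
\end{gather*}
Then \eqref{eq:model} becomes an ordinary differential equation with continuous forcing $\xi=(\xi_k)_{k\le N}$:
\begin{equation}\label{eq:S}
S'=X=\xi+Y=\xi+MS,\qquad\text{so that}\qquad S(t)=\int_0^te^{(t-u)M}\xi(u)\,\rd u .
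\end{equation}
The processes $\xi_k$ are \textit{i.i.d.}, with
\[
R(t,s):=\E[\xi_k(t)\xi_k(s)]=\phi_0+\gamma^2\int_0^{t\wedge s}e^{2\lambda r}\,\rd r ,
\]
and the problem is to find the limit of $Y_k=m_k\cdot S$. Relabeling the neurons does not change the law of $(M,\xi)$. Hence the triples $(\xi_k,S_k,Y_k)$, $k\le N$, are exchangeable.

\section{Convergence of the particle system with bounded weights}\label{sec:bounded}
\subsection{Mean field limit}
Let $I_0$ be the modified Bessel function of the first kind of order zero. For $t,s\geq0$ set
\[
\beta(t,s)=I_0(2\sigma\sqrt{ts})-1=\sum_{\ell\ge1}\frac{(\sigma^2ts)^\ell}{(\ell!)^2}.
\]
We equip $C(\R_+)$ with the topology of uniform convergence on compact sets.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $p\ge1$. As $N\to\infty$, $(V_0^k,B^k,V^{k,(N)})_{k\le p}$ converges in law in $(\R\times C(\R_+)^2)^p$ to $(V_0^k,B^k,V^{k,(\infty)})_{k\le p}$, where
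\[
V^{k,(\infty)}(t)=e^{-\lambda t}\Big[V_0^k+\gamma\int_0^te^{\lambda u}\,\rd B^k(u)+Z^k(t)+\gamma A^k(t)\Big].
\]
Here all the $V_0^k$, $B^k$, $Z^k$, $A^k$ are independent, and $Z^k$, $A^k$ are continuous centered Gaussian processes, null at time $0$, with
\[
\E[Z^k(t)Z^k(s)]=\phi_0\,\beta(t,s),\qquad
\E[A^k(t)A^k(s)]=\int_0^{t\wedge s}e^{2\lambda r}\beta(t-r,s-r)\,\rd r .
\]
\end{theorem}

This contains \cite[Theorem 3.1]{FST} for $\gamma=0$ and \cite[Theorem 4.1]{FST} for $\gamma\neq0$.

\begin{remark}
We need only one property of the Bessel function. Termwise integration gives $\beta(t,s)=\sigma^2\int_0^t\int_0^s(1+\beta(u,v))\,\rd v\,\rd u$. The covariance of $Z^k+\gamma A^k$ is
\[
K(t,s)=\phi_0\,\beta(t,s)+\gamma^2\int_0^{t\wedge s}e^{2\lambda r}\beta(t-r,s-r)\,\rd r ,
\]
and $R+K$ is the same expression with $1+\beta$ in place of $\beta$. By Fubini's theorem,
\begin{equation}\label{eq:K}
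K(t,s)=\sigma^2\int_0^t\!\!\int_0^s(R+K)(u,v)\,\rd v\,\rd u .
\end{equation}
\end{remark}

The proof of the theorem uses three lemmas. Fix $T>0$. From now on all times lie in $[0,T]$, and constants depend neither on $N$, nor on the times, nor on the labels of the neurons. For a random variable or vector $U$ and numbers $a_N>0$, we write
\[
U=\cO(a_N)\quad\text{if for every $q\ge1$ there is a constant $C_q$ such that}\quad \E[|U|^q]^{1/q}\le C_q\,a_N .
\]
Such bounds can be added and integrated in time, by Minkowski's inequality. They can also be multiplied, by the Cauchy--Schwarz inequality, and \emph{this requires no independence}.

The first lemma is standard (see \cite[Section 4.4]{vershynin} for the net argument).

\begin{lemma}\label{lem:standard}
Assume {\rm(H2)}.
\begin{enumerate}
\item[\rm(a)] If the random vector $w=\cO(a_N)$ is independent of $m_k$, then $m_k\cdot w=\cO(a_N/\sqrt N)$.
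\item[\rm(b)] $e^{T\|M\|}=\cO(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For real numbers $c_{i,j}$ with $\sum c_{i,j}^2=1$, Hoeffding's inequality reads
\[
\P\Big[\Big|\sum c_{i,j}J_{i,j}\Big|>r\Big]\le2e^{-r^2/(2b^2)},\qquad r>0 .
\]
Thus $\E[|m_k\cdot w|^q\mid w]\le C_q(|w|/\sqrt N)^q$, which proves (a). For (b), take a maximal $\frac14$-separated subset $D$ of the unit sphere. It has at most $9^N$ points, by comparison of volumes. Every unit vector is within $\frac14$ of $D$, so $\|M\|\le\max_{x,y\in D}x\cdot My+\frac12\|M\|$. A union bound gives
\[
\P[\|M\|>r]\le\min\Big\{1,\,2\big(81\,e^{-r^2/(8b^2)}\big)^N\Big\}\le162\,e^{-r^2/(8b^2)},
\]
and (b) follows.
\end{proof}

We now make the cavity. For $N\geq p$, let $\wt M$ be the matrix $M$ with its first $p$ rows replaced by zero. Let $\wt S$ solve $\wt S'=\xi+\wt M\wt S$ with $\wt S(0)=0$, and define
\[
\wt Y_k(t)=m_k\cdot\wt S(t)\quad(k\le p),\qquad
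Q(t,s)=\frac{\sigma^2}N\,S(t)\cdot S(s),\qquad
\wt Q(t,s)=\frac{\sigma^2}N\,\wt S(t)\cdot\wt S(s).
\]
Let $\cF$ be the $\sigma$-field generated by $\wt M$, the initial potentials and the Brownian motions. The processes $\xi$ and $\wt S$ are $\cF$-measurable, while $m_1,\dots,m_p$ are independent of $\cF$ and of each other. So $\wt Y_1,\dots,\wt Y_p$ are independent given $\cF$, and
\begin{equation}\label{eq:cond}
\E[\wt Y_k(t)\mid\cF]=0,\qquad\E[\wt Y_k(t)\wt Y_k(s)\mid\cF]=\wt Q(t,s).
\end{equation}
Since $\|\wt M\|\le\|M\|$, both $e^{tM}$ and $e^{t\wt M}$ have norm at most $e^{T\|M\|}=\cO(1)$. Moreover $\xi_k(t)=\cO(1)$, so $|\xi(t)|^2=\cO(N)$. By \eqref{eq:S} and its analog for $\wt S$, we get the crude bounds
\begin{equation}\label{eq:crude}
S(t),\ \wt S(t),\ Y(t),\ X(t),\ MX(t)\ =\ \cO(\sqrt N).
\end{equation}
In particular $Q$ and $\wt Q$ are $\cO(1)$. The next lemma is the heart of the proof.

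\begin{lemma}\label{lem:cavity}
Assume {\rm(H1)} and {\rm(H2)}. For $k\le p$ and $j\le N$, the variables $Y_k(t)$, $\wt Y_k(t)$ and $\wt S_j(t)$ are $\cO(1)$, and
\[
Y_k(t)-\wt Y_k(t)=\cO(N^{-1/2}),\qquad Q(t,s)-\wt Q(t,s)=\cO(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
As $(M-\wt M)S=\sum_{i\le p}Y_ie_i$, we have $(S-\wt S)'=\wt M(S-\wt S)+\sum_{i\le p}Y_ie_i$. By variation of constants,
\begin{equation}\label{eq:duhamel}
S(t)-\wt S(t)=\sum_{i\le p}\int_0^tY_i(u)\;e^{(t-u)\wt M}e_i\,\rd u .
\end{equation}
Take the scalar product with $m_k$:
\begin{equation}\label{eq:feedback}
Y_k(t)-\wt Y_k(t)=\sum_{i\le p}\int_0^tY_i(u)\;\big(m_k\cdot e^{(t-u)\wt M}e_i\big)\,\rd u .
\end{equation}
The vectors $\wt S(t)=\cO(\sqrt N)$ and $e^{t\wt M}e_i=\cO(1)$ are independent of $m_k$. Lemma~\ref{lem:standard}(a) gives
\begin{equation}\label{eq:small}
\wt Y_k(t)=\cO(1),\qquad m_k\cdot e^{t\wt M}e_i=\cO(N^{-1/2}).
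\end{equation}
Insert the crude bound $Y_i(u)=\cO(\sqrt N)$ in the right hand side of \eqref{eq:feedback}. This yields $Y_k(t)=\cO(1)$ for all $k\le p$. Insert this better bound in \eqref{eq:feedback} and \eqref{eq:duhamel}. This yields
\[
Y_k(t)-\wt Y_k(t)=\cO(N^{-1/2}),\qquad S(t)-\wt S(t)=\cO(1).
\]
The second estimate and \eqref{eq:crude} give $Q-\wt Q=\cO(N^{-1/2})$. Finally, $S_j(t)$ has the law of $S_1(t)=\int_0^t(\xi_1+Y_1)(u)\,\rd u=\cO(1)$, so $|\wt S_j(t)|\le|S_j(t)|+|S(t)-\wt S(t)|=\cO(1)$.
\end{proof}

\begin{lemma}\label{lem:cov}
Assume {\rm(H1)} and {\rm(H2)}. Then $\E|Q(t,s)-K(t,s)|\le CN^{-1/4}$.
\end{lemma}

\begin{proof}
The statement does not involve $p$, so we may take $p=2$. Fix $t,s$ and set
\begin{align*}
\eta_k&=(\xi_k+Y_k)(t)\,(\xi_k+Y_k)(s)-R(t,s)-Q(t,s),&&k\le N,\\
\wt\eta_k&=(\xi_k+\wt Y_k)(t)\,(\xi_k+\wt Y_k)(s)-R(t,s)-\wt Q(t,s),&&k\le2 .
\end{align*}
For $k\le2$, these variables are $\cO(1)$ and $\eta_k-\wt\eta_k=\cO(N^{-1/2})$, by Lemma~\ref{lem:cavity}. Given $\cF$, the variables $\wt\eta_1$ and $\wt\eta_2$ are independent, and by \eqref{eq:cond} their conditional means are $\xi_k(t)\xi_k(s)-R(t,s)$, $k=1,2$. These two means are themselves independent and centered. Hence $\E[\wt\eta_1\wt\eta_2]=0$, and $|\E[\eta_1\eta_2]|\le CN^{-1/2}$. By exchangeability, the average $\bar\eta(t,s)=\frac1N\sum_{k\le N}\eta_k$ satisfies
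\begin{equation}\label{eq:var}
\E[\bar\eta(t,s)^2]\le\frac1N\,\E[\eta_1^2]+|\E[\eta_1\eta_2]|\le CN^{-1/2}.
\end{equation}
Now $\frac1NX(t)\cdot X(s)=(R+Q+\bar\eta)(t,s)$ by the definition of $\bar\eta$. Since $S$ is the integral of $X$,
\[
Q(t,s)=\sigma^2\int_0^t\!\!\int_0^s(R+Q+\bar\eta)(u,v)\,\rd v\,\rd u .
\]
Subtract \eqref{eq:K} and use \eqref{eq:var}. The bounded function $\delta(t)=\sup_{s\le T}\E|Q(t,s)-K(t,s)|$ satisfies $\delta(t)\le CN^{-1/4}+\sigma^2T\int_0^t\delta(u)\,\rd u$, and Gronwall's inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Finite-dimensional laws.} Fix times $t_1,\dots,t_n$ and real numbers $\theta_{k,a}$, for $k\le p$ and $a\le n$. Put
\[
U=\sum_{k,a}\theta_{k,a}Y_k(t_a),\qquad v=\sum_{k,a,a'}\theta_{k,a}\theta_{k,a'}K(t_a,t_{a'}),
\]
and define $\wt U$ and $\wt v$ by the same formulas with $\wt Y_k$ and $\wt Q$ in place of $Y_k$ and $K$. By Lemmas~\ref{lem:cavity} and~\ref{lem:cov}, $U-\wt U\to0$ and $\wt v\to v$ in probability. In terms of the $\cF$-measurable coefficients $w_{k,j}=\sum_a\theta_{k,a}\wt S_j(t_a)=\cO(1)$,
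\[
\wt U=\frac1{\sqrt N}\sum_{k\le p}\sum_{j\le N}w_{k,j}J_{k,j},\qquad
\wt v=\frac{\sigma^2}N\sum_{k\le p}\sum_{j\le N}w_{k,j}^2 .
\]
Taylor's formula gives $|\E[e^{\ri xJ_{1,1}}]-e^{-\sigma^2x^2/2}|\le C|x|^3$ for all real $x$. Also $|\prod z_l-\prod z_l'|\le\sum|z_l-z_l'|$ for complex numbers of modulus at most one. Therefore
\begin{equation}\label{eq:clt}
\Big|\E\big[e^{\ri\wt U}\mid\cF\big]-e^{-\wt v/2}\Big|\le CN^{-3/2}\sum_{k\le p}\sum_{j\le N}|w_{k,j}|^3 .
\end{equation}
The right hand side is $\cO(N^{-1/2})$, so it tends to zero in probability. By bounded convergence, $\E[e^{\ri U}\mid\cF]\to e^{-v/2}$ in $L^1$. Every bounded measurable function $\Psi$ of $(V_0^k,B^k)_{k\le p}$ is $\cF$-measurable, whence
\begin{equation}\label{eq:fdd}
\E[\Psi e^{\ri U}]\longrightarrow\E[\Psi]\,e^{-v/2}.
\end{equation}

\emph{Tightness.} We have $Y(0)=0$ and $Y'=MX$. By exchangeability and \eqref{eq:crude},
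\[
\E\big[(Y_k(t)-Y_k(s))^2\big]=\frac1N\,\E\big[|Y(t)-Y(s)|^2\big]\le C(t-s)^2 .
\]
By Kolmogorov's criterion the laws of $Y_k$ are tight in $C([0,T])$. As $T$ is arbitrary, they are tight in $C(\R_+)$.

Together with \eqref{eq:fdd}, this shows that $(V_0^k,B^k,Y_k)_{k\le p}$ converges in law to $(V_0^k,B^k,G^k)_{k\le p}$. Here the $G^k$ are continuous centered Gaussian processes with covariance $K$, independent of each other and of $(V_0^k,B^k)_{k\le p}$. The special cases $\gamma=0$ and $(\nu_0,\gamma)=(\delta_0,1)$ show that $Z^k$ and $A^k$ exist as continuous processes, so we may take $G^k=Z^k+\gamma A^k$. It remains to recall that $V^{k,(N)}(t)=e^{-\lambda t}(\xi_k+Y_k)(t)$, where $\xi_k$ is a continuous function of $(V_0^k,B^k)$ by integration by parts.
\end{proof}

\begin{remark}[Averaging over the weights]
As in the theorems and proofs of \cite{FST}, the law of $V^{k,(N)}$ includes the randomness of the weights. The abstract of \cite{FST} also mentions convergence in law for almost every realization of the weights. For a fixed neuron and the limit above, this cannot hold under {\rm(H1)} and {\rm(H2)} alone. Take $\gamma=0$, $\nu_0=\delta_1$, $\sigma>0$ and $t>0$. Given the weights, the law of $V^{k,(N)}(t)$ is a Dirac mass, whereas $V^{k,(\infty)}(t)$ is Gaussian with positive variance.
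\end{remark}

\subsection{Propagation of chaos}
Since $p$ neurons were disconnected at once, their asymptotic independence needs no further argument.

\begin{corollary}\label{cor:chaos}
Assume {\rm(H1)} and {\rm(H2)}. For every $\gamma\in\R$ and all fixed labels $k_1<\dots<k_p$, the processes $V^{k_1,(N)},\dots,V^{k_p,(N)}$ converge jointly in law, in $C(\R_+)^p$, to $p$ independent copies of $V^{1,(\infty)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the first $k_p$ neurons.
\end{proof}

\section{Convergence of the particle system with unbounded weights}\label{sec:unbounded}
The theorems of \cite{FST} assume bounded weights, but its abstract speaks of weights with finite moments of all orders. The proof above covers these too, once it is restricted to an event on which $\|M\|$ is bounded. We use the theorem of Yin, Bai and Krishnaiah \cite{YBK}: if $(J_{k,j})_{k,j\ge1}$ are \textit{i.i.d.} and centered, with variance $\sigma^2$ and a finite fourth moment, then $\|M\|\to2\sigma$ almost surely.

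\begin{theorem}\label{thm:moments}
Theorem~\ref{thm:main} and Corollary~\ref{cor:chaos} remain true if, in {\rm(H1)} and {\rm(H2)}, the two laws are assumed to have finite moments of all orders instead of bounded support.
\end{theorem}

\begin{proof}
We still have $\xi_k(t)=\cO(1)$. Lemma~\ref{lem:standard}(a) also remains true. Indeed, for $q\ge2$ and deterministic $w$, the inequalities of Marcinkiewicz--Zygmund and Minkowski give
\[
\E\Big[\Big|\sum_jw_jJ_{k,j}\Big|^q\Big]\le C_q\,\E\Big[\Big(\sum_jw_j^2J_{k,j}^2\Big)^{q/2}\Big]\le C_q\,|w|^q\,\E[|J_{1,1}|^q].
\]
To replace Lemma~\ref{lem:standard}(b), let $\chi$ and $\wt\chi$ be the indicators of the events $\{\|M\|\le2\sigma+1\}$ and $\{\|\wt M\|\le2\sigma+1\}$. Then $\chi\le\wt\chi$ and $\varepsilon_N:=\E[1-\chi]\to0$. The variable $\chi$ is invariant under relabeling of the neurons. The variable $\wt\chi$ is $\cF$-measurable and independent of $\xi$.

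The bounds \eqref{eq:crude} hold after multiplication by $\chi$. The vectors $\wt\chi\wt S(t)=\cO(\sqrt N)$ and $\wt\chi e^{t\wt M}e_i=\cO(1)$ are independent of $m_k$ for $k\le p$, so \eqref{eq:small} holds after multiplication by $\wt\chi$. Multiply \eqref{eq:duhamel} and \eqref{eq:feedback} by $\chi=\chi\wt\chi$. The proof of Lemma~\ref{lem:cavity} then gives each of its estimates with the left hand side multiplied by $\chi$.

In the proof of Lemma~\ref{lem:cov} we now have $\wt\chi\wt\eta_k=\cO(1)$ and $\chi(\eta_k-\wt\eta_k)=\cO(N^{-1/2})$ for $k\le2$. Conditioning on $\cF$ gives $\E[\wt\chi\wt\eta_1\wt\eta_2]=0$, because $\wt\chi$ is independent of $\xi$. Hence
\[
|\E[\chi\eta_1\eta_2]|\le CN^{-1/2}+\big|\E[(1-\chi)\wt\chi\,\wt\eta_1\wt\eta_2]\big|\le C\big(N^{-1/2}+\varepsilon_N^{1/2}\big).
\]
As in \eqref{eq:var}, $\E[\chi\bar\eta(t,s)^2]\to0$ uniformly in $t,s$. Gronwall's inequality shows that $\sup_{s\le T}\E[\chi|Q(t,s)-K(t,s)|]\to0$.

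Since $\varepsilon_N\to0$, it follows that $U-\wt U$, $\wt v-v$ and the right hand side of \eqref{eq:clt} tend to zero in probability. The inequality \eqref{eq:clt} itself needs only a third moment, so \eqref{eq:fdd} holds. Finally, the tightness estimate applies to $\chi Y_k$, which equals $Y_k$ with probability at least $1-\varepsilon_N$. We conclude as in Section~\ref{sec:bounded}.
\end{proof}

\end{document}
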